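# Fully adaptive boosting and the instance-optimal solution of matrix games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling lets the data determine the cost of selecting one hypothesis. We show that the same is possible for selecting a weighted vote, that is, for solving a zero-sum game. One algorithm finds an $\eta$-equilibrium of any matrix game at a cost of about $(\eta+\Delta)^{-2}$ entry queries for each row or column of slack $\Delta$, without knowing the slacks. With noisy entries it is optimal up to logarithmic factors on every single game with payoffs in $[-1/2,1/2]$. As a consequence, boosting over $N$ weak hypotheses takes $\tilde O(N/\gamma^2+V/(\epsilon\gamma^2))$ hypothesis evaluations, where $\gamma$ is the optimal margin and $V\le\gamma^{-2}$ is the least mean inverse square margin of a vote. We also prove a matching lower bound for this learning problem.

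## 1 Introduction

A learning algorithm seldom meets the worst case for which it was designed. Watanabe [Wat99] therefore asked for learners that are *fully adaptive*: they receive no prior information, and they run faster in favorable situations. He combined a sequential hypothesis selector with a boosting algorithm, which was developed further in [DW00, BS07]. His analysis covers only a uniform lower bound on the advantage. It leaves open how much can be gained by adapting.

For selecting a single hypothesis, the answer is known from best-arm identification. A candidate that is worse than the best by $\Delta$ costs about $\Delta^{-2}$ evaluations, and this is necessary [EMM06, MT04]. Boosting selects a *mixture* of hypotheses that is good on all examples, which amounts to solving a zero-sum game [FS96]. The sampling algorithms of [GK95, CHW12] solve such a game to accuracy $\eta$ with about $\eta^{-2}$ queries for each row and each column, however irrelevant it is. Elimination does not extend directly, since an example that is easy for the current vote may be critical for the next one.

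Bounds that depend on the game are known in special cases. Games with two columns are treated in [MJR23]. For games with a pure equilibrium, [MBJR24] obtains a near-optimal sum of inverse square gaps. The regret bounds of [ILTW25] allow mixed equilibria, but their terms of order $1/\Delta$ translate into $1/(\eta\Delta)$ queries for an action, rather than $1/\Delta^2$.

In this paper we treat arbitrary games. We define a number $G_\eta(A)$ for each matrix $A$. We show that one algorithm uses $\tilde O(G_\eta(A))$ queries (Theorem 2), and that every correct algorithm needs $\Omega(G_\eta(A))$ noisy queries on that same matrix (Theorem 3). No uniqueness or nondegeneracy is assumed. As far as we know, no such characterization was available for general games. For example, suppose that all but $k$ of the $n$ actions have constant slack. Then the cost falls from $\tilde O(n/\eta^2)$ to $\tilde O(n+k/\eta^2)$. We then return to Watanabe's problem and determine the running time of fully adaptive learning (Theorems 4 and 5).

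Two ingredients come from bandit theory. Playing with inverse cubic weights while probing with inverse square weights is the rule of Rouyer and Seldin [RS20]. Bounding a regret by a fraction of itself is the self-bounding technique of [ZS21], applied to games in [ILTW25]. We add discounting at a fixed potential level, and a second probing rate that makes each run certify its own accuracy.

### Basic Notations

A *game* is a matrix $A\in[-1,1]^{m\times N}$ with $n=m+N\ge3$ *actions*. Rows minimize and columns maximize. A *query* $(i,j)$ returns an independent random number in $[-1,1]$ with mean $A_{ij}$. Exact answers are a special case.

For distributions $p$ on rows and $u$ on columns, define
$$\mathrm{lo}(u)=\min_i(Au)_i,\qquad \mathrm{hi}(p)=\max_j(pA)_j,\qquad \mathrm{gap}(p,u)=\mathrm{hi}(p)-\mathrm{lo}(u).$$
The value $v$ of the game lies between $\mathrm{lo}(u)$ and $\mathrm{hi}(p)$. The pair is an *$\eta$-equilibrium* if its gap is at most $\eta$. Its *slacks* are
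$$\Delta_i(u)=(Au)_i-\mathrm{lo}(u),\qquad \Delta_j(p)=\mathrm{hi}(p)-(pA)_j .$$
With $k$ ranging over all $n$ actions, let
$$C_\eta(A)=\min_{\mathrm{gap}(p,u)\le\eta}\ \sum_k\frac1{(\eta+\Delta_k)^2},\qquad G_\eta(A)=C_\eta(A)-\frac2{\eta^2}.$$
Thus $G_\eta$ omits one row and one column of slack zero. For $\eta\le1$ we have $G_\eta(A)\ge(n-2)/9$.

For any two pairs,
$$\sum_ip_i\Delta_i(u^*)+\sum_ju_j\Delta_j(p^*)=pAu^*-p^*Au+\mathrm{gap}(p^*,u^*)\le \mathrm{gap}(p,u)+\mathrm{gap}(p^*,u^*).\tag{1}$$
When the pairs coincide, the left side equals their gap.

The notation $\tilde O$ hides polylogarithmic factors in the sizes and in the inverse accuracy, margin and confidence parameters. Time is measured in arithmetic operations and random draws.

## 2 Adaptive Vote Selection

Think of rows as examples and columns as hypotheses. Then $u$ is a weighted vote, and $\mathrm{lo}(u)$ is its minimum margin. We consider the following problem.

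<u>Vote Selection</u>
**Given:** Query access to $A$.
**Input:** $\eta\in(0,1]$ and $\delta\in(0,1/2]$.
**Goal:** With probability $1-\delta$, output an $\eta$-equilibrium.

Our basic procedure, **AdaVote**, works within a budget $M$. Figure 1 shows its row side. The column side runs simultaneously on the matrix $-A^{\mathsf T}$ with independent coins. Its variables carry primes, except that we write $j_t$ and $U_t$ for $i'_t$ and $P'_t$. For any sequence $w_t$, write
$$\bar w=\sum_{t=1}^T\lambda(1-\lambda)^{T-t}w_t .$$

> **Algorithm AdaVote**
> **Input:** $\eta$, $\delta$, and an integer $M\ge n$.
> **begin**
> &emsp; $L\leftarrow\lceil20\ln(M/(\eta\delta))\rceil$; $\ \lambda\leftarrow1/(2^{12}L^4M)$; $\ T\leftarrow L/\lambda$;
> &emsp; $a_1\leftarrow\mathbf 0$; $\ P_1\leftarrow\mathbf 0$; $\ S_0\leftarrow\mathbf 1$;
> &emsp; **for** $t=1,\dots,T$ **do**
> &emsp;&emsp; find the number $\nu_t$ for which $s_t=a_t+\nu_t\mathbf 1$ is positive and $\sum_is_t(i)^{-2}=M$;
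> &emsp;&emsp; $S_t\leftarrow(1-\lambda)S_{t-1}+\lambda s_t$;
> &emsp;&emsp; $q_t(i)\leftarrow(1+s_t(i)^{-2}+S_t(i)^{-2})/(3M)$;
> &emsp;&emsp; draw $i_t$ from the distribution $\pi_t(i)\propto s_t(i)^{-3}$; &emsp; % The column side draws $j_t$.
> &emsp;&emsp; draw $I_t$ from $q_t$, and let $Y_t$ be the answer to the query $(I_t,j_t)$;
> &emsp;&emsp; $a_{t+1}\leftarrow(1-\lambda)a_t+\lambda Y_te_{I_t}/q_t(I_t)$;
> &emsp;&emsp; % With probability $1-\sum_iq_t(i)$, no query is made and the last term is $0$.
> &emsp;&emsp; $P_{t+1}\leftarrow(1-\lambda)P_t+\lambda e_{i_t}$;
> &emsp; **end-for**;
> &emsp; $\kappa\leftarrow\|\bar P\|_1$;
> &emsp; output $p=\bar P/\kappa$, $\ u=\bar U/\kappa$, $\ \mathit{low}=-(\bar\nu+e^{-L})/\kappa$, $\ \mathit{up}=(\bar\nu'+e^{-L})/\kappa$;
> **end.**

Figure 1: The adaptive vote selection algorithm.

**Theorem 1.** **AdaVote** makes $O(ML^5)$ queries and has the following properties.

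(a) With probability at least $1-\delta^2$, its output is *valid*: $\mathit{low}\le\mathrm{lo}(u)$ and $\mathrm{hi}(p)\le\mathit{up}$.

(b) If $M\ge14400\,C_\eta(A)$, then $\mathit{up}-\mathit{low}\le\eta$ with probability at least $9/10$.

**Intuitive Justification.** The vector $a_t$ estimates $AU_t$, so $s_t$ is a vector of estimated slacks. Keeping $\sum s_t^{-2}$ at $M$ forces $\nu_t$ upward. If the budget is large enough, the push is only a small fraction of the slack, at an equilibrium, of the actions being played. By (1), it is then a small fraction of our own gap. The rate $S_t^{-2}$ protects a row whose slack is large only briefly. Without it, the noise collected during that period could exceed the row's average slack.

**Proof.** By convexity, $\sum_iS_t(i)^{-2}\le M$, so $\sum_iq_t(i)\le1$. The only other property of $q_t$ that we use is
$$1/q_t(i)\le32M\min\{1,\ s_t(i)^2,\ S_t(i)^2\}.\tag{2}$$
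It gives $|a_t(i)|\le32M$. Since $\min_is_t(i)\le1$, we get $|\nu_t|\le33M$ and $s_t(i),S_t(i)\in[M^{-1/2},65M]$.

Put $\zeta=Le^{-L}$, and note that $\zeta\le10^{-3}(\eta\delta/M)^{10}$. Also,
$$\kappa=\|\bar U\|_1=1-(1-\lambda)^T-L(1-\lambda)^{T-1}\ge1/2 .$$

**Claim 1.** The output is valid with probability at least $1-n\zeta$.

Fix a row $i$ and let $E=\bar a(i)-(A\bar U)_i$. We have $S_T(i)=(1-\lambda)^T+\bar a(i)+\bar\nu$. Hence $E\le S_T(i)$ implies $(Au)_i\ge\mathit{low}$.

Unrolling the recursions gives $E=\sum_{t<T}c_t\xi_t$, where
$$\xi_t=\frac{Y_t\mathbf 1[I_t=i]}{q_t(i)}-A_{ij_t},\qquad c_t=\lambda^2(T-t)(1-\lambda)^{T-1-t}\le2\lambda L(1-\lambda)^{T-t}.$$
The $\xi_t$ are martingale differences. By (2), $|\xi_t|\le64MS_t(i)$, and the conditional variance of $\xi_t$ is at most $32MS_t(i)^2$.

The numbers $R_t=(1-\lambda)^{T-t}S_t(i)$ are nondecreasing, and $R_t$ is known before the draws of round $t$. For a fixed $\rho>0$, consider the martingale $\sum_tc_t\xi_t\mathbf 1[R_t\le\rho]$. Its increments are bounded by $b=\rho/(32L)$. Its total conditional variance is at most
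$$\sigma^2=128\,T\lambda^2L^2M\rho^2=\rho^2/(32L).$$
Freedman's inequality [Fre75] bounds the probability that such a martingale reaches $x$ by $\exp(-x^2/(2\sigma^2+2bx/3))$. For $x=\rho/2$, this is below $e^{-L}$.

Take a union bound over the at most $L$ powers of two in $[M^{-1/2},130M]$. For the least one with $\rho\ge S_T(i)=R_T$, all indicators equal $1$, so $E\le\rho/2\le S_T(i)$. A union bound over rows and columns proves the claim, and hence (a).

Now let $r_t=\sum_i\pi_t(i)s_t(i)$.

**Claim 2.** Conditioned on the first $t-1$ rounds,
$$\mathbb E\,\nu_{t+1}\le(1-\lambda)\nu_t-\lambda\,\pi_tA\pi'_t+3\lambda r_t .$$

We drop the index $t$. Put $Z=\sum_is_i^{-3}$, so that $M=Zr$. Let $s_{\min}=\min_is_i$. Then $\pi_i\le s_{\min}/s_i$, and so $r\le ns_{\min}$.

Let $d=\lambda Y/q(I)$. If no query is made, let $d=0$ and let $I$ be arbitrary. We have $|d|\le s_I/70$ by (2), and $\lambda n\le1/70$. Define
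$$\phi=\pi_Id^2/s_I,\qquad g=-\pi_Id+2\lambda r+70\phi .$$
We show that $\nu_{t+1}\le(1-\lambda)\nu+g$. Since $|g|\le2\pi_I|d|+2\lambda r$,
$$|g|/s_{\min}\le4/70,\qquad g^2/s_{\min}\le8\phi+8\lambda^2nr .$$

Adding $(1-\lambda)\nu+g$ to $a_{t+1}(i)$ gives $s_i(1+z_i)$, where
$$z_i=-\lambda+(d\,\mathbf 1[i=I]+g)/s_i .$$
Here $|z_i|\le1/4$, so $(1+z_i)^{-2}\le1-2z_i+5z_i^2$. Moreover,
$$\sum_is_i^{-2}z_i=Z(\lambda r+70\phi),\qquad \sum_is_i^{-2}z_i^2\le3Z\Big(\lambda^2r+\phi+\frac{g^2}{s_{\min}}\Big)\le27Z\Big(\frac{\lambda r}{70}+\phi\Big).$$
Therefore $\sum_i(s_i(1+z_i))^{-2}\le M$. This sum decreases as the added number grows, so $\nu_{t+1}\le(1-\lambda)\nu+g$.

Finally, $\mathbb E[\pi_Id]=\lambda\pi A\pi'$. By (2), $70\,\mathbb E\phi\le2240\lambda^2Mr\le\lambda r$. This proves the claim.

We now prove (b). Take a pair attaining $C=C_\eta(A)$, and put $b_k=\eta+\Delta_k$ for its slacks. Hölder's inequality gives
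$$M=\sum_i(s_i^{-3}b_i)^{2/3}\,b_i^{-2/3}\le\big(Z\langle\pi,b\rangle\big)^{2/3}C^{1/3}.$$
Hence $r=M/Z\le\sqrt{C/M}\,\langle\pi,b\rangle\le\langle\pi,b\rangle/120$. The same holds on the column side.

Add Claim 2 for the two sides. The bilinear terms cancel, so $w_t=\nu_t+\nu'_t$ satisfies
$$\mathbb Ew_{t+1}\le(1-\lambda)\mathbb Ew_t+\frac\lambda{40}\,\mathbb E[b_{i_t}+b_{j_t}].$$
Since $w_1\le2$, induction gives
$$\mathbb Ew_t\le2(1-\lambda)^{t-1}+\frac1{40}\,\mathbb E\big[\langle P_t,b\rangle+\langle U_t,b\rangle\big].$$
Average over $t$ with the weights defining $\bar w$, and apply (1). For $W=\mathit{up}-\mathit{low}$, we obtain
$$\mathbb EW\le12\zeta+\frac1{40}\big(3\eta+\mathbb E\,\mathrm{gap}(p,u)\big).$$

Let $W^+=\max\{W,\mathrm{gap}(p,u)\}\ge0$. It equals $W$ when the output is valid, and it is always at most $W+140M$. By Claim 1,
$$\mathbb EW^+\le152M^2\zeta+\frac1{40}(3\eta+\mathbb EW^+).$$
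Thus $\mathbb EW^+\le\eta/10$, and Markov's inequality gives (b). □

**Remark.** The algorithm can also be run in time $\tilde O(M)$. The vector $a_t/(1-\lambda)^{t-1}$ changes in one coordinate per round. Keep its entries in a balanced search tree that stores the first $O(L)$ power sums of each subtree. For a trial value of $\nu$, the numbers $a_t(i)+\nu$ fall into $O(L)$ ranges $[\rho,2\rho)$. On each range, the Taylor series of $s^{-2}$ about $3\rho/2$ converges geometrically. So bisection finds an upper approximation to $\nu_t$, with error $e^{-10L}$, in $L^{O(1)}$ operations.

The same ranges let us draw $i_t$ by rejection sampling. Recompute $S_t$ only once every $n$ rounds, at cost $O(n)$. In between, it decreases by at most a factor of $2$. Probe with $(1+(2\rho)^{-2}+S^{-2})/(4M)$, using the row's range and its stored $S$. This still satisfies (2). Rounding $\nu_t$ upward preserves validity, and the failure probability in (b) stays below $1/3$, which is all we use.

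Let **Solve**$(A,\eta,M,\delta)$ run **AdaVote** $\lceil\ln(1/\delta)\rceil$ times. It returns an output with $\mathit{up}-\mathit{low}\le\eta$ if there is one, and fails otherwise. It returns an invalid output with probability at most $\delta$. If $M\ge14400\,C_\eta(A)$, it fails with probability at most $\delta$.

Doubling $M$ therefore solves Vote Selection at cost $\tilde O(C_\eta(A))$. This can exceed $G_\eta(A)$ substantially when the equilibrium is almost pure. In that case we magnify the game around a pure pair.

**Theorem 2.** There is an algorithm for Vote Selection whose number of queries and running time are $\tilde O(G_\eta(A))$ on every game $A$, both in expectation and with probability $1-\delta$.

**Proof.** For $M=n,2n,4n,\dots$, first try **Solve** on $A$ with accuracy $\eta$. Then try the following two steps for each power of two $\beta\in[\eta,1]$. Stop at the first accepted answer. All calls use budget $M$ and confidence parameter $\delta\eta/M^2$, so with probability $1-\delta$ they all behave as guaranteed.

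*Step 1.* Solve $A$ with accuracy $\beta$. Let $i^*$ and $j^*$ be the heaviest row and column of the output.

*Step 2.* Put $\alpha=\eta/(2\beta)$, and define a game $B$ by
$$4B_{ij}=\alpha A_{ij}+(1-\alpha)(A_{ij^*}+A_{i^*j})+\beta\,\mathbf 1[i=i^*]-\beta\,\mathbf 1[j=j^*].$$
A query to $B$ takes three queries to $A$. Solve $B$ with accuracy $\beta/16$, obtaining $(\tilde p,\tilde u)$. If $\tilde p_{i^*}\ge1/2$ and $\tilde u_{j^*}\ge1/2$, accept
$$p=(1-\alpha)e_{i^*}+\alpha\tilde p,\qquad u=(1-\alpha)e_{j^*}+\alpha\tilde u.\tag{3}$$

For any pairs related by (3), we have, up to terms independent of $i$ and $j$,
$$4(B\tilde u)_i=(Au)_i+\beta\,\mathbf 1[i=i^*],\qquad 4(\tilde pB)_j=(pA)_j-\beta\,\mathbf 1[j=j^*].\tag{4}$$

*An accepted answer is correct.* Let $\tilde\Delta$ denote the slacks of $(\tilde p,\tilde u)$ in $4B$. By (1), their weighted sum is at most $\beta/4$. Hence $\tilde\Delta_{i^*},\tilde\Delta_{j^*}\le\beta/2$. By (4), the actions $i^*$ and $j^*$ have slack zero at $(p,u)$ in $A$, and every other slack is at most $\tilde\Delta_k+\beta$. So
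$$\mathrm{gap}(p,u)\le\alpha(\beta/4+\beta/2+\beta/2)\le\eta.$$

*A budget of $O(G_\eta(A))$ suffices.* We first show that $G_{\eta/8}(A)\le256\,G_\eta(A)$. Mix a pair attaining $G_\eta(A)$ with an exact equilibrium, using weights $1/8$ and $7/8$. The mixture has gap at most $\eta/8$. Comparing its payoffs with $v$ shows that its slacks satisfy $\Delta^{\rm new}_k\ge(\Delta_k-\eta)/8$. They are also nonnegative, so $\eta/8+\Delta_k^{\rm new}\ge(\eta+\Delta_k)/16$. The terms of the two previously omitted actions are at most $(\eta/8)^{-2}$ each, and the inequality follows.

Let $(p^*,u^*)$ attain $G=G_{\eta/8}(A)$, and let $\Delta_k$ now denote its slacks. Call the omitted row and column *principal*. Let $\beta$ be the largest power of two that is at most $G^{-1/2}/4$. Then $\beta\le1$ and $\beta^{-2}\le64G$.

If $\beta<\eta$, then $C_\eta(A)=O(G_\eta(A))$, and the direct call succeeds.

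Otherwise, each nonprincipal action has $\Delta_k\ge3\beta$, and the sum of their $\Delta_k^{-2}$ is at most $2G$. Thus $C_\beta(A)=O(G)$, and Step 1 succeeds. By (1), its output gives total weight at most $3/8$ to nonprincipal actions. So $i^*$ and $j^*$ are the principal ones.

The nonprincipal weight of $(p^*,u^*)$ is at most $\eta/(24\beta)\le\alpha$. This pair therefore comes from some $(\tilde p^*,\tilde u^*)$ through (3). By (4), the slacks of the latter pair in $4B$ are zero for the principal actions and $\Delta_k-\beta\ge2\Delta_k/3\ge2\beta$ for the others. Its gap in $4B$ is at most $\eta/(8\alpha)=\beta/4$. Hence $C_{\beta/16}(B)=O(G)$, and the call in Step 2 succeeds. By (1), its output has nonprincipal weight at most $1/4$, so it is accepted.

A stage costs $\tilde O(M)$. Once the budget is sufficient, a stage fails with probability $O(M^{-2})$. This gives both bounds. □

## 3 Limits of Adaptivity

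We now show that no correct algorithm does much better on a given game, even if it was designed with that game in mind.

We use the standard change-of-measure method; see, e.g., [KCG16]. Two $\pm1$ variables with means $a,a'\in[-3/4,3/4]$ have Kullback–Leibler divergence at most $3(a-a')^2$. By the chain rule, the divergence between two laws of a run is the expected sum of the divergences of its queries, where the expectation is under the first law.

**Lemma 1.** For laws $P,Q$ and a function $0\le f\le F$,
$$\mathbb E_Pf\le2\,\mathbb E_Qf+2F\min\{\mathrm{KL}(P\|Q),\mathrm{KL}(Q\|P)\}.$$

**Proof.** Pointwise, $P\le2Q+2(\sqrt P-\sqrt Q)^2$. The integral of $(\sqrt P-\sqrt Q)^2$ is at most either divergence. □

**Theorem 3.** Let $\eta<1/8$. Suppose that an algorithm solves Vote Selection with $\delta=1/20$ for all $m\times N$ games with $\pm1$-valued answers. Then, on every $A\in[-1/2,1/2]^{m\times N}$, its expected number of queries is $\Omega(G_\eta(A))$, with an absolute constant.

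**Proof.** We may assume that the expectation is finite. Let $(p^*,u^*)$ be the mean of the output $(p,u)$ on $A$, conditioned on success. By convexity it is an $\eta$-equilibrium.

Fix a row $i$ with $p^*_i\le1/2$. Put $b=\eta+\Delta_i(u^*)$, and let $n_i$ count the queries to this row. We show that $\mathbb En_i=\Omega(b^{-2})$.

A successful output has $\mathrm{lo}(u)\ge v-\eta\ge\mathrm{lo}(u^*)-\eta$. So the conditional mean of $\Delta_i(u)$ is at most $b$. Let $F$ be the event that $p_i\le3/4$ and $\Delta_i(u)\le6b$, with the slack computed in $A$. By Markov's inequality,
$$\Pr_A[F]\ge\frac{19}{20}\Big(1-\frac23-\frac16\Big)>0.15 .$$

Suppose that $b\le1/128$. Obtain $A'$ by subtracting $32b$ from row $i$. On $F$, the gap of the output in $A'$ is at least
$$\big(\mathrm{hi}(p)-32b\,p_i\big)-\big((Au)_i-32b\big)\ge8b-\Delta_i(u)>\eta .$$
Hence $\Pr_{A'}[F]\le0.05$. Lemma 1 gives $0.15\le0.1+6(32b)^2\,\mathbb En_i$, as required.

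Suppose that $b>1/128$. Obtain $A'$ by setting all of row $i$ to $-1$. On $F$, the gap in $A'$ is at least $(1-p_i)/2>\eta$, so again $\Pr_{A'}[F]\le0.05$. The two runs can be coupled to agree until row $i$ is queried. Thus $\mathbb En_i\ge0.1=\Omega(b^{-2})$.

At most one row has $p^*_i>1/2$, and its term is at most $\eta^{-2}$. The same argument applies to columns. Every query belongs to one row and one column, so summing proves the theorem. □

## 4 Fully Adaptive Learning

We return to the setting of [Wat99]. A generator supplies examples $(x,f_*(x))$, where $x$ follows a distribution $D$ on a finite domain. The target $f_*$ and the $N$ hypotheses in $H$ take values $\pm1$. The learner inspects an instance only through *evaluations* $h(x)$, which are exact.

The margin of a vote $u$ on $x$ is $\mu_u(x)=f_*(x)\sum_hu_hh(x)$. Define
$$\gamma_*=\max_u\min_{D(x)>0}\mu_u(x),\qquad V_*=\min_{u:\ \mu_u>0}\mathbb E_D\big[\mu_u(x)^{-2}\big],$$
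where positivity is required on the support of $D$. We assume $\gamma_*>0$. By the minimax theorem, this is the usual weak learning assumption, with advantage $\gamma_*/2$. Always $1\le V_*\le\gamma_*^{-2}$.

**Theorem 4.** There is a learner that is told neither $\gamma_*$ nor $V_*$ and does the following with probability $1-\delta$. It outputs a majority vote with error at most $\epsilon$, it draws $\tilde O(1/(\epsilon\gamma_*^2))$ examples, and its running time, including all evaluations, is
$$\tilde O\Big(\frac N{\gamma_*^2}+\frac{V_*}{\epsilon\gamma_*^2}\Big).$$

**Proof.** We run stages $\theta=1,\frac12,\frac14,\dots$, with $\delta_\theta=\delta\theta/8$. In stage $\theta$, choose $m=\tilde O(1/(\epsilon\theta^2))$ so that
$$\epsilon m\ge K\ln N+\ln(1/\delta_\theta),\qquad\text{where } K=\lceil8\theta^{-2}\ln(m/\delta_\theta)\rceil .$$
Draw $m$ examples. Let $A$ have a row $(f_*(x)h(x))_{h\in H}$ for each of them, and one extra row whose entries all equal $\theta$.

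Call **Solve** with accuracy $\theta/2$, doubling budgets $M$, and confidence parameters $\delta_\theta/M^2$, until it returns an output. If $\mathit{low}\ge\theta/2$, draw $K$ hypotheses from $u$ and output their majority. Otherwise go to the next stage.

If a valid output passes this test, then $u$ has margin at least $\theta/2$ on the sample. By Hoeffding's bound, the majority is consistent with the sample except with probability $\delta_\theta$. The probability that any consistent majority of $K$ hypotheses has error above $\epsilon$ is at most $N^Ke^{-\epsilon m}\le\delta_\theta$.

Once $\theta\le\gamma_*$, the game has value $\theta$, so $\mathit{low}\ge\mathit{up}-\theta/2\ge\theta/2$. The learner therefore stops with $\theta>\gamma_*/2$.

It remains to bound the cost of a stage. Let $w$ be the average of two votes attaining $\gamma_*$ and $V_*$. Then $\mu_w\ge\gamma_*/2$ and $\mathbb E\mu_w^{-2}\le4V_*$. Let $(p_0,u_0)$ be an exact equilibrium of $A$, whose value $v$ lies in $(0,\theta]$. The pair $(p_0,(u_0+w)/2)$ has gap at most $\theta/2$. At this pair, each example has $\theta/2+\Delta_x\ge\mu_w(x)/2$. Hence
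$$C_{\theta/2}(A)\le\frac{4(N+1)}{\theta^2}+4\sum_x\mu_w(x)^{-2}.$$
By Bernstein's inequality, the last sum is $O(mV_*+\gamma_*^{-2}\ln(1/\delta_\theta))$ except with probability $\delta_\theta$. Summing costs and failure probabilities over the stages completes the proof. □

Theorem 3 concerns noisy answers and does not apply to exact evaluations. The next theorem shows that both terms above are nevertheless necessary, whatever form the final hypothesis takes.

**Theorem 5.** Let $\max\{128,16\epsilon/\gamma^2\}\le V\le\gamma^{-2}$. Let $N\ge c\,\gamma^{-2}\ln^2(N/\epsilon)$ for a sufficiently large constant $c$, and let $H$ consist of the coordinates of $\{\pm1\}^N$. Suppose that a learner makes at most $Q$ evaluations, and that it reaches error $\epsilon$ with probability $3/4$ whenever $\gamma_*\ge\gamma$ and $V_*\le V$. Then
$$Q=\Omega\Big(\frac1{\ln(N/\epsilon)}\Big(\frac N{\gamma^2}+\frac V{\epsilon\gamma^2}\Big)\Big).$$

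**Remark.** If $V<16\epsilon/\gamma^2$, some vote has margin $O(\gamma)$ only on a set of mass $O(\epsilon)$. The lower limit on $V$ thus says that the instances of small margin are too common to ignore.

**Proof.** We may assume that $Q\le2N^2/\epsilon$ and that no evaluation is repeated. Put
$$\Lambda=\ln(1000N^2/\epsilon),\qquad k=\lceil\Lambda/\gamma^2\rceil,\qquad\mu=\sqrt{2/V},\qquad\omega=2k/(N-k).$$
Then $\gamma\le\mu\le1/8$, $\ 8\epsilon\le1/2$ and $\omega\le1/2$.

For each coordinate $h>k$, let $\sigma_h$ be an independent bit with mean $\omega$. An example is $(yz,y)$, where $y$ is a fair sign independent of $z$. The vector $z$ is *hard* with probability $8\epsilon$ and *easy* otherwise. Given its type, its coordinates are independent signs with the following means.

| | $h\le k$ | $h>k$ |
|---|---|---|
| easy | $4\mu$ | $0$ |
| hard | $0$ | $4\gamma\sigma_h$ |

With probability at least $0.99$, at least $k$ of the bits $\sigma_h$ equal $1$. In that case, let $u$ spread half its weight evenly over those coordinates, and half over the first $k$. By Hoeffding's bound, $u\cdot z\ge\mu$ for easy $z$ and $u\cdot z\ge\gamma$ for hard $z$, each except with probability $e^{-\Lambda}$.

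Condition each type on its margin event. This gives a learning problem with target $\mathrm{sign}(u\cdot x)$, with $\gamma_*\ge\gamma$, and with $V_*\le\mu^{-2}+8\epsilon/\gamma^2\le V$.

Labels are independent fair coins, and at most $Q$ examples are ever evaluated. Removing the conditioning therefore changes the law of the run by at most $Qe^{-\Lambda}<0.01$ in total variation. From now on we work without it. The learner's average accuracy on a fresh hard example is at least $0.73\,(7/8-0.01)>0.6$.

Let $Q_{\rm hard}$ be the expected number of evaluations made on hard examples.

**Claim 3.** $Q_{\rm hard}=\Omega(N/(\Lambda\gamma^2))$.

Let $\Pi$ be the transcript of the run, including coins and labels. Let $P_\Pi$ be the conditional law of a fresh hard $z$. If $z$ had the uniform law $\mathcal U$, every classifier would have accuracy $1/2$. So Pinsker's inequality gives $\mathbb E\,\mathrm{KL}(P_\Pi\|\mathcal U)\ge0.02$.

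A sign with mean $a$ has divergence at most $a^2$ from a fair sign. Put $\psi_h=\Pr[\sigma_h=1\mid\Pi,\sigma_{-h}]$. The chain rule and Jensen's inequality give
$$0.02\le16\gamma^2\sum_{h>k}\mathbb E\big[\Pr[\sigma_h=1\mid\Pi,z_{<h}]^2\big]\le16\gamma^2\sum_{h>k}\mathbb E\psi_h^2 .$$
The last step uses that $z_{<h}$ is independent of $(\sigma_h,\Pi)$ given $\sigma_{-h}$.

We have $\mathbb E\psi_h^2=\omega\,\mathbb E[\psi_h\mid\sigma_h=1]$ and $\mathbb E[\psi_h\mid\sigma_h=0]\le2\omega$. Let $n_h$ count the evaluations of $h$ on hard examples. Consider the joint law of $\Pi$, $\sigma_{-h}$ and the types of the examples. Its divergence between the cases $\sigma_h=0$ and $\sigma_h=1$ is at most
$$48\gamma^2\,\mathbb E[n_h\mid\sigma_h=0]\le96\gamma^2\,\mathbb En_h.$$
By Lemma 1, $\mathbb E\psi_h^2\le4\omega^2+192\,\omega\gamma^2\,\mathbb En_h$. Hence
$$0.02\le64\gamma^2N\omega^2+3072\,\omega\gamma^4Q_{\rm hard}.$$
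The first term is at most $0.01$ by the assumption on $N$. Since $\omega=O(\Lambda/(\gamma^2N))$, the claim follows.

**Claim 4.** $Q_{\rm hard}=O(\epsilon N\mu^2Q)$.

Number the examples in order of first evaluation. Let $m_i\le N$ count the evaluations on the $i$th one. Fix $\sigma$ and the types of the other examples. The divergence between the runs in which example $i$ is easy and hard is at most $48\mu^2\,\mathbb E[m_i\mid\text{easy}]$. By Lemma 1,
$$\mathbb E[m_i\mid\text{hard}]\le(2+96N\mu^2)\,\mathbb E[m_i\mid\text{easy}].$$
Average over what was fixed, multiply by $8\epsilon$, and sum over $i$. An example is easy with probability at least $1/2$, and $N\mu^2\ge1$, so the claim follows.

Claim 3 and $Q\ge Q_{\rm hard}$ give the first term of the theorem. Claims 3 and 4 together give the second. □

Let us compare these bounds with earlier ones. The analysis in [Wat99] allows $\tilde O(N/(\epsilon\gamma_*^4))$ evaluations for hypothesis selection alone. Running [GK95] or [CHW12] on a sample takes $\tilde O(N/\gamma_*^2+1/(\epsilon\gamma_*^4))$. Theorem 5 with $V=\gamma^{-2}$ shows that this is the true worst-case cost in the stated range of $N$. Theorem 4 improves its second term by the factor $1/(\gamma_*^2V_*)$. For instance, if some vote has margins spread evenly over $[\gamma_*,1]$, that term becomes $\tilde O(1/(\epsilon\gamma_*^3))$. Not knowing the situation in advance costs only logarithmic factors.

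Some questions remain. Our constants and logarithmic factors are too large for direct practical use, and the exact logarithmic dependence is open. Our learner also stores its sample, and we do not know whether its running time can be matched by a pure filtering algorithm.
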